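\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{\huge A Waiting-Time Proof of the Average Age Formulas for a Data-Caching Energy Harvesting Actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the formulas of Nikkhah, Ephremides, and Pappas for the average \textit{age of actuation (AoA)} and the average \textit{age of actuated information (AoAI)}. The model is theirs: a discrete-time actuator with a one-packet cache, a one-unit battery, and independent Bernoulli arrivals of data and energy. The proof covers all arrival probabilities for which the formulas are defined, namely those that are positive and not both equal to one. In steady state, each age is distributed as a forward waiting time, which can be read off from the three states of the cache and the battery. Two balance equations and the mean of a geometric random variable thus replace two infinite three-dimensional Markov chains. The resulting expressions also show that the average AoA can be smaller than the average age of information, which corrects an earlier remark.
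\end{abstract}

\section{Introduction}
Goal-oriented communication systems deliver data so that an action can be taken. The age of information (AoI) \cite{survey} measures how fresh the delivered data are, but it does not record whether they have been used. The age of actuation (AoA) \cite{wpt} is the time since the latest action. The age of actuated information (AoAI) \cite{source} is the age of the packet on which that action was based. The two differ when a packet can wait in a cache for energy to arrive.

For systems with energy harvesting (EH), two established ways of computing an average age are relevant here. One uses the peak age and the sojourn time of delivered packets. Zheng \textit{et al.} \cite{zheng} take this route for Poisson arrivals, after observing that the buffer and the battery together form a birth--death chain. The other uses stochastic hybrid systems \cite{shs,doncel}, in which one solves linear equations for age moments attached to the states of a finite chain.

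The closest work is that of Nikkhah, Ephremides, and Pappas \cite{source}, whose two theorems give the average AoA and AoAI for Bernoulli arrivals, a one-packet cache, and a one-unit battery. For each metric, they build an infinite three-dimensional Markov chain, express its stationary probabilities through two unknowns, solve for the unknowns, and sum the age-weighted series. The formulas reappear as Theorems 1(iii) and 2(iii) of the extended version \cite{extended}. We know of no earlier derivation shorter than that of \cite{source}, although we have not examined the battery-case appendices of \cite{extended}.

This paper proves both theorems of \cite{source} without making any age a state variable. An age exceeds $k$ exactly when a certain event has not occurred in the last $k$ slots. Viewed from the start of those slots, this says that the wait for the event exceeds $k$. The principle is not new. For the AoA, it is the classical equality in law of the backward and forward recurrence times of a stationary point process \cite{daley}. For the AoAI, it is the observation that Champati, Al-Zubaidy, and Gross \cite[Lemma 2]{champati} use for AoI violation probabilities. A related identity between ages and first passage times appears in \cite{gossip}. Our contribution is to notice that, in this model, both waits are explicit in terms of geometric random variables and differ in only one case. No series has to be summed, and no equations for age moments have to be solved. The proofs use none of the results of the works above.

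\section{System Model}
We recall the model of \cite{source}. In slot $t=1,2,\ldots$, a fresh data packet is received if $\Lambda_1(t)=1$, and an energy unit can be harvested if $\Lambda_2(t)=1$. All these variables are independent, and $\Lambda_i(t)$ is Bernoulli with parameter $\lambda_i$. Throughout,
\begin{equation}\label{range}
0<\lambda_1,\lambda_2\le 1,\qquad (\lambda_1,\lambda_2)\ne(1,1).
\end{equation}
At $(1,1)$ every slot has an actuation and all ages equal $1$, while the formulas of \cite{source} read $0/0$. With $\bar\lambda_i=1-\lambda_i$, let
\begin{equation*}
x=\lambda_1\bar\lambda_2,\qquad y=\bar\lambda_1\lambda_2,\qquad s=\lambda_1+\lambda_2-\lambda_1\lambda_2 .
\end{equation*}
These are the probabilities that a slot brings data only, energy only, and at least one of the two.

The cache holds one packet, and a new packet replaces a cached one. The battery holds one energy unit. An actuation takes place in every slot in which data and energy are both available, whether stored or newly arrived. It consumes the freshest packet and one energy unit, and it leaves the cache empty. Unused data or energy is stored, up to capacity.

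Let $S(t)=(C(t),B(t))$ be the contents of the cache and the battery at the end of slot $t$. This is a Markov chain on $(0,0)$, $(0,1)$, and $(1,0)$. Apart from self-loops, its transitions are
\begin{equation*}
(0,1)\ \underset{y}{\overset{x}{\rightleftarrows}}\ (0,0)\ \underset{\lambda_2}{\overset{x}{\rightleftarrows}}\ (1,0).
\end{equation*}
The balance equations $x\pi_{01}=y\pi_{00}$ and $x\pi_{00}=\lambda_2\pi_{10}$ give the stationary distribution
\begin{equation}\label{pi}
\pi=(\pi_{00},\pi_{01},\pi_{10})=\frac{1}{D}\,(x\lambda_2,\ y\lambda_2,\ x^2),
\end{equation}
where
\begin{equation*}
D=x\lambda_2+y\lambda_2+x^2=\lambda_1^2\bar\lambda_2^2+\lambda_1\lambda_2(1-2\lambda_2)+\lambda_2^2 .
\end{equation*}
Under \eqref{range} we have $D>0$. Moreover, one state has a self-loop and is reachable from all the others: $(0,0)$ if $\lambda_2<1$, and $(0,1)$ if $\lambda_2=1$. Hence the law of $S(t)$ tends to $\pi$ from every initial state.

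\section{Analytical Results}
This section defines the metrics and states their averages. Ages are recorded at the end of each slot and start from arbitrary positive integers. As in \cite{source}, the average of an age is the mean of its steady-state distribution. The proofs show that each age converges in law to this distribution from every initial condition.

\subsection{Age of Information (AoI)}
The AoI is $I(t)=1$ if $\Lambda_1(t)=1$, and $I(t)=I(t-1)+1$ otherwise. For $t\ge k$, it exceeds $k$ exactly when the last $k$ slots bring no data, which has probability $\bar\lambda_1^k$. In steady state, the AoI is therefore distributed as the wait for the next data packet, and $\bar I=1/\lambda_1$. We treat the other two metrics in the same way.

\subsection{Age of Actuation (AoA)}
The AoA is $A(t)=1$ if slot $t$ has an actuation, and $A(t)=A(t-1)+1$ otherwise. Let
\begin{equation}\label{m}
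m=\frac1{\lambda_1}+\frac1{\lambda_2}-\frac1s ,
\end{equation}
which will be seen to be the mean time that an empty system needs to actuate.

\begin{theorem}[{\cite[Theorem 1]{source}}]\label{thmA}
Under \eqref{range}, the average AoA is
\begin{equation}\label{AoA}
\bar A=\pi_{00}\,m+\frac{\pi_{01}}{\lambda_1}+\frac{\pi_{10}}{\lambda_2}
=\frac{N_A}{\lambda_1\lambda_2\,s\,D},
\end{equation}
where
\begin{align*}
N_A={}&\lambda_1^4\bar\lambda_2^3+2\lambda_1^3\lambda_2\bar\lambda_2^2
+\lambda_1^2\lambda_2^2(2\lambda_2^2-3\lambda_2+1)\\
&+\lambda_1\lambda_2^3(2-3\lambda_2)+\lambda_2^4 .
\end{align*}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{appA}.
\end{proof}
The last fraction in \eqref{AoA} is equation (1) of \cite{source}, with its numerator and denominator both multiplied by $-1$.

\subsection{Age of Actuated Information (AoAI)}
The AoAI is $AI(t)=I(t)$ if slot $t$ has an actuation, and $AI(t)=AI(t-1)+1$ otherwise.

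\begin{theorem}[{\cite[Theorem 2]{source}}]\label{thmAI}
Under \eqref{range}, the average AoAI is
\begin{equation}\label{AoAI}
\overline{AI}=\bar A+\pi_{10}\,\frac{y}{s}\,m
=\frac{N_{AI}}{\lambda_1\lambda_2\,s^2D},
\end{equation}
where
\begin{align*}
N_{AI}={}&\lambda_1^5\bar\lambda_2^3(1-2\lambda_2)+\lambda_1^4\lambda_2\bar\lambda_2^3(4-\lambda_2)
+4\lambda_1^3\lambda_2^2\bar\lambda_2^3\\
&+2\lambda_1^2\lambda_2^3(2-5\lambda_2+3\lambda_2^2)
+\lambda_1\lambda_2^4(3-4\lambda_2)+\lambda_2^5 .
\end{align*}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{appAI}.
\end{proof}
The last fraction in \eqref{AoAI} is equation (2) of \cite{source}.

\subsection{Relations among the three averages}
The gap $\overline{AI}-\bar A$ in \eqref{AoAI} is a product of three factors. A packet is waiting in the cache with probability $\pi_{10}$. The next energy unit is spent on that old packet with probability $y/s$. The emptied system then needs $m$ more slots, on average, to act on a newer one.

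\begin{remark}\label{order}
The ordering $\bar I\le\bar A$, stated in \cite[Remark 1]{source} and \cite[Section IV-B]{extended}, does not always hold. We have $\pi_{00}(1/\lambda_2-1/s)=\pi_{00}x/(\lambda_2s)=\pi_{10}/s$. Subtracting $1/\lambda_1$ from \eqref{AoA} therefore gives
\begin{equation*}
\bar A-\bar I=\pi_{10}\left(\frac1s+\frac1{\lambda_2}-\frac1{\lambda_1}\right).
\end{equation*}
For $\lambda_1=1/5$ and $\lambda_2=1/2$, we get $\pi_{10}=1/26$ and $s=3/5$, so $\bar A-\bar I=-2/39$. Neither theorem depends on this ordering.
\end{remark}

\section{Numerical Results}
Table \ref{values} evaluates \eqref{AoA} and \eqref{AoAI} at six points, for illustration only. In the rows with $\lambda_2=0.1$, the average AoA rises with $\lambda_1$ while the average AoAI falls, as reported in \cite{source}. The fourth row is the example of Remark \ref{order}.

\begin{table}[h]
\centering
\caption{The three averages, rounded to three decimals.}
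\label{values}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\lambda_1$ & $\lambda_2$ & $\pi_{10}$ & $\bar I$ & $\bar A$ & $\overline{AI}$\\ \hline
0.2 & 0.1 & 0.555 & 5 & 9.755 & 11.567\\
0.5 & 0.1 & 0.802 & 2 & 9.874 & 10.616\\
1 & 0.1 & 0.900 & 1 & 10.000 & 10.000\\ \hline
0.2 & 0.5 & 0.038 & 5 & 4.949 & 5.085\\
0.5 & 0.5 & 0.200 & 2 & 2.267 & 2.444\\
1 & 0.5 & 0.500 & 1 & 2.000 & 2.000\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
For an actuator with a one-packet cache, a one-unit battery, and independent Bernoulli arrivals, we have derived the average AoA and AoAI of \cite{source} from the three-state chain alone. The average AoA is the mean wait for the next actuation. The average AoAI is the mean wait for the next actuation of a packet that has not yet arrived. The second wait is longer than the first only when the next energy unit is spent on a packet that is already cached.

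\appendices
\section{Proof of Theorem \ref{thmA}: The Average AoA}\label{appA}
Write $\PP_\sigma$ for probability when $S(0)=\sigma$, and $\PP_\pi$ when $S(0)$ has law $\pi$. Let $T\ge1$ be the first slot with an actuation.

For $t\ge k\ge1$, we have $A(t)>k$ exactly when none of the slots $t-k+1,\ldots,t$ has an actuation. This event is determined by $S(t-k)$ and by the arrivals in those $k$ slots, which are independent of $S(t-k)$. Hence
\begin{align}
\PP\{A(t)>k\}&=\sum_\sigma\PP\{S(t-k)=\sigma\}\,\PP_\sigma\{T>k\}\notag\\
&\longrightarrow\PP_\pi\{T>k\}\qquad(t\to\infty).\label{window}
\end{align}
The steady-state AoA thus has the law of $T$ under $\PP_\pi$, and $\bar A=\EE_\pi T$.

Let $G_1$ and $G_2$ be the first slots that bring data and energy, respectively. They are geometric with means $1/\lambda_1$ and $1/\lambda_2$. The actuator waits for whatever it lacks, so
\begin{equation}\label{T}
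T=\begin{cases}
\max(G_1,G_2), & S(0)=(0,0),\\
G_1, & S(0)=(0,1),\\
G_2, & S(0)=(1,0).
\end{cases}
\end{equation}
Now $\max(G_1,G_2)=G_1+G_2-\min(G_1,G_2)$, and the minimum is geometric with mean $1/s$. The maximum therefore has mean $m$. Averaging \eqref{T} over $\pi$ proves the first equality in \eqref{AoA}.

The second equality is obtained by clearing denominators. Abbreviate $p=\lambda_1$, $q=\lambda_2$, and $r=1-q$. Then $s=q+pr$ and $m=n/(pqs)$, where $n=q^2+pqr+p^2r$. By \eqref{pi},
\begin{align*}
pqsD\,\bar A&=pqr\,n+(q+pr)\big[(1-p)q^3+p^3r^2\big]\\
&=q^4+pq^3(2-3q)+p^2q^2r(1-2q)\\
&\qquad+2p^3qr^2+p^4r^3=N_A .\tag*{$\square$}
\end{align*}

\section{Proof of Theorem \ref{thmAI}: The Average AoAI}\label{appAI}
Call a packet \textit{new} if it is received in slot $1$ or later, and let $T'$ be the first slot in which a new packet is actuated.

Before slot $T'$, we have $AI(t)>t$. From slot $T'$ on, we have $AI(t)=t-u+1$, where $u$ is the reception slot of the last actuated packet. Packets are actuated in order of reception. So, for $t\ge k\ge1$, we have $AI(t)>k$ exactly when no packet received in slots $t-k+1,\ldots,t$ is actuated in those slots. This event too is determined by $S(t-k)$ and the arrivals in those slots. Hence \eqref{window} holds with $AI$ and $T'$ in place of $A$ and $T$, and $\overline{AI}=\EE_\pi T'$.

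If the cache is initially empty, the first actuated packet is new, and $T'=T$. The same is true if $S(0)=(1,0)$ and $G_1\le G_2$, because the cached packet is replaced before it can be used. The remaining case is $S(0)=(1,0)$ and $G_2<G_1$. It has probability $\pi_{10}\,y/s$, since $G_2<G_1$ says that the first slot with any arrival brings energy only. In this case, slot $T=G_2$ uses the old packet and leaves the system in state $(0,0)$. Later arrivals are independent of the past, so the first line of \eqref{T} shows that $T'-T$ has conditional mean $m$. Consequently,
\begin{equation*}
\EE_\pi T'=\EE_\pi T+\pi_{10}\,\frac ys\,m ,
\end{equation*}
which is the first equality in \eqref{AoAI}.

Clearing denominators with the abbreviations of Appendix~\ref{appA} gives $pqs^2D\,\overline{AI}=(q+pr)N_A+x^2yn$, where
\begin{equation*}
x^2yn=p^2qr^2\big[q^2+pq(1-2q)+p^2r^2-p^3r\big].
\end{equation*}
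The coefficients of the powers of $p$ are
\begin{equation*}
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|c|c|c}
 & (q+pr)N_A & x^2yn & \text{sum}\\ \hline
1 & q^5 & 0 & q^5\\
p & q^4(3-4q) & 0 & q^4(3-4q)\\
p^2 & q^3r(3-5q) & q^3r^2 & 2q^3r(2-3q)\\
p^3 & q^2r^2(3-2q) & q^2r^2(1-2q) & 4q^2r^3\\
p^4 & 3qr^3 & qr^4 & qr^3(4-q)\\
p^5 & r^4 & -qr^3 & r^3(1-2q)
\end{array}
\end{equation*}
and the last column lists those of $N_{AI}$.\hfill$\square$

\end{document}
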